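# The Optimal Delay-Power Tradeoff with Strictly Convex Power Has an Exact Linear Program of Size Θ(log Q)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal delay-power tradeoff of a buffered transmitter with adaptive rate can be obtained from a linear program whose size is proportional to the buffer size $Q$. In this paper we determine how far this program can be compressed without error. Fix a strictly convex power function and an i.i.d. arrival law on $\{0,\dots,A\}$, $A\ge2$, with positive mass at $0$ and $A$. Bernoulli packet arrivals are a special case. It is proved that one linear program with $O(\log Q)$ inequalities gives the exact optimal delay for every power constraint, although the tradeoff curve has order $Q$ vertices. Conversely, every such program needs $\log_2(Q/6A)$ inequalities. The constant in the upper bound depends on the arrival law and the power function. The bounds count inequalities, and not the bit length of the coefficients.

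## I. Introduction

A transmitter can save power by sending slowly, at the price of queueing delay. A system designer often needs this tradeoff as a constraint inside a larger optimization, for instance when one power budget is divided among many links. It is therefore useful to know its shortest exact linear description.

Berry and Gallager studied the tradeoff by dynamic programming in [4]. Chen and Chen [1] considered Bernoulli arrivals, adaptive transmission and a buffer of size $Q$. They found the tradeoff curve to be piecewise linear with threshold-based optimal strategies, and described it by a linear program (LP) with order $Q$ inequalities. Full proofs for convex power were given in [2] and extended to i.i.d. arrivals in [3], again with LPs of order $Q$. Linear descriptions of queueing performance in general are surveyed in [5].

The least size of an LP that projects onto a given polyhedron is called its extension complexity. Yannakakis [6] identified it with a nonnegative rank. Regular $n$-gons need only $O(\log n)$ inequalities, because they can be folded along their symmetry axes [7], [8], [9]. Generic $n$-gons need at least $\sqrt{2n}$ [9]. Shitov [10] proved an $O(n^{2/3})$ bound for all polygons, and Kwan, Sauermann and Zhao [11] proved $O(\sqrt n)$ for polygons inscribed in a circle. For the tradeoff curve, [10] gives $O(Q^{2/3})$, and no bound based only on the number of vertices can go below order $\sqrt Q$.

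We show that the true order is $\log Q$ when the arrival law and a strictly convex power function are fixed. We borrow the idea of folding from [7]–[9]. Here the folds are not symmetries of the curve, and the main step is to show that they remain valid when the thresholds keep a logarithmic distance from the folding points. We also adapt the method of [10], [11] for letting well-separated arcs share one factorization. The lower bound uses the face count of Goemans [12].

Section II gives the model and the main theorem. Section III reduces the problem to factoring a slack matrix. Section IV analyses the optimal strategies and proves the lower bound. The small LP is constructed in Section V. Section VI gives an example, and Section VII concludes.

## II. System Model

In each timeslot $\xi$ bits arrive, independently across timeslots, with $\Pr\{\xi=i\}=\alpha_i$ for $0\le i\le A$. Assume $A\ge2$ and $\alpha_0,\alpha_A>0$, and denote $\mu=\mathbb E\xi$. The arrivals of [1] are the case $\alpha_0+\alpha_A=1$.

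After the arrival there are $t\le K=Q+A$ bits in the system. The scheduler sends $s\le M$ bits, where $M\ge A$, and must leave a backlog $q=t-s\in\{0,\dots,Q\}$. Sending $s$ bits costs power $P_s$, with $P_0=0$. We assume that the increments $c_s=P_s-P_{s-1}$ are positive and strictly increasing. This is stronger than the condition in [1] that $P_s/s$ increases. It holds in the examples of [1]–[3].

A stationary probabilistic strategy, with a steady-state distribution, has an average power $P$, an average backlog $\bar q$ and an average delay $D=\bar q/\mu$. Denote by $\mathcal R$ the polygon of all such pairs $(P,D)$. The optimal tradeoff curve is the lower left boundary of $\mathcal U=\mathcal R+\mathbb R_+^2$.

An *exact LP of size $N$* is a system of linear equations and $N$ linear inequalities, in $P$, $D$ and auxiliary variables, whose projection onto $(P,D)$ is $\mathcal U$. Setting $P=P_{th}$ and minimizing $D$ then gives the optimal delay for any power constraint $P_{th}$. The formulations in [1]–[3] give exact LPs of size $\Theta(Q)$.

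**Theorem 1.** *Under the above assumptions, the least size $N(Q)$ of an exact LP satisfies*
$$\log_2\frac{Q}{6A}\le N(Q)\le C\log Q\qquad(Q\ge2),$$
*where $C$ depends only on the arrival law and the power function.*

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ when this holds in both directions. All constants depend only on the arrival law and the power function. For the upper bound we may assume that $Q$ is large.

## III. Markov Reward Process

We first minimize $P+\lambda\bar q$ for $\lambda>0$. The threshold structure of the solution is known [2], [3]. We need it in the following form.

**Lemma 1.** *Let $M=A$. There is a vector $u_1\le\dots\le u_K$, nondecreasing in $\lambda$, which is the sorted list of $c_1,\dots,c_A$ and the numbers*
$$w_q=\lambda+\mathbb E\,u_{q+\xi},\qquad 1\le q\le Q.\tag{1}$$
*Denote $\tau_s=s+\#\{q:w_q<c_s\}$ and $\tau_{A+1}=K+1$. Then $\tau_1=1$, and each $\tau_s$ is nonincreasing in $\lambda$. The strategy that sends $s$ bits in zone $s$, meaning the states $\tau_s\le t<\tau_{s+1}$, minimizes $P+\lambda\bar q$.*

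*Proof.* The map from $u$ to the sorted list is continuous and nondecreasing in $(u,\lambda)$. Its iterates from $u\equiv c_1$ increase. They stay below $\bar u_t=c_A+\lambda t/(A-\mu)$, because $\bar u$ gives $w_q=\bar u_{q+A}$. Their limit is the required vector, and the claims on $\tau_s$ follow.

Put $h(t)=\sum_{i\le t}u_i$, $g=\mathbb E\,h(\xi)$ and $W(q)=\sum_{i\le q}w_i=\lambda q+\mathbb E\,h(q+\xi)-g$. Since $u$ merges two nondecreasing lists, $h(t)=\min_s\{P_s+W(t-s)\}$, and the stated strategy attains the minimum. In any steady state,
$$P+\lambda\bar q-g=\mathbb E[P_s+W(t-s)-h(t)]\ge0,\tag{2}$$
with equality for the stated strategy. ∎

Under this strategy $t-s$ is nondecreasing in $t$, so the states $t\le\tau_A$ form a closed set. State $0$ is reachable from every state. Hence the steady-state distribution $\pi$ is unique and vanishes above $\tau_A$.

If $M>A$, the same proof applies with $u$ taken as the $K$ smallest of $c_1,\dots,c_M,w_1,\dots,w_Q$. It shows that rates above $A$ do not lower the minimum for any $\lambda$, so they do not change $\mathcal U$. From now on $M=A$. Note that
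$$u_{\tau_s}=c_s,\qquad u_t=w_{t-s}\quad(\tau_s<t<\tau_{s+1}).\tag{3}$$

Define the slack matrix, with rows $\lambda>0$ and columns $\lambda'>0$, by
$$S(\lambda,\lambda')=P(\lambda')+\lambda\bar q(\lambda')-g(\lambda)\ge0.$$
Primed quantities such as $\pi'$ belong to the column. Raising the rate from $s-1$ to $s$ in state $t$ changes the bracket in (2) by $c_s-w_{t-s+1}$. Therefore $S=\sum_{s=2}^AS_s$, where, with $x=\tau_s(\lambda)$ and $y=\tau_s(\lambda')$,
$$S_s(\lambda,\lambda')=\sum_{\min(x,y)\le t<\max(x,y)}|w_{t-s+1}-c_s|\,\pi'(t).\tag{4}$$

The nonnegative rank $\operatorname{rk}_+$ of a matrix is the least number of products of a nonnegative row function and a nonnegative column function that sum to it. A *rectangle* is a set of rows times a set of columns. Nonnegative rank is subadditive over sums and over partitions into rectangles, and submultiplicative under entrywise products. We use three further facts.

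*Factorization* [6]. We have $N(Q)\le\operatorname{rk}_+S+4$. Indeed, let $S=\sum_i f_i(\lambda)f_i'(\lambda')$ be a nonnegative factorization. Consider the system $z\ge0$, $P\ge P^\circ\ge P_{\min}$, $D\ge D^\circ\ge0$ and
$$P^\circ+\lambda\mu D^\circ-g(\lambda)=\sum_if_i(\lambda)z_i.$$
Here $P_{\min}$ is the least feasible power, and $\lambda$ runs over the finitely many values that support an edge of the curve. The projection of this system lies in $\mathcal U$, is convex and upward closed, and contains every vertex of $\mathcal U$. Hence it equals $\mathcal U$.

*Cutting.* For $\lambda^*$ between $\lambda$ and $\lambda'$,
$$S(\lambda,\lambda')=S(\lambda,\lambda^*)+S(\lambda^*,\lambda')+(\lambda-\lambda^*)\big(\bar q(\lambda')-\bar q(\lambda^*)\big).\tag{5}$$
All three terms are nonnegative, since optimality makes $\bar q$ nonincreasing in $\lambda$. Thus, if the $\lambda$-axis is cut into $m$ intervals, the off-diagonal blocks together have nonnegative rank at most $6m$.

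*Confinement.* If $\tau_s$ stays in an interval of length $m$ on a diagonal block, then $\operatorname{rk}_+S_s\le2m$ on that block, by (4).

## IV. Properties of Scheduling Strategies

Denote $\Gamma(t)=u_{t+A}-u_t$ for $1\le t\le Q$, and $\Gamma(t)=\Gamma(Q)$ for $t>Q$. Denote $\Pi(t)=\pi(t)+\dots+\pi(t+A-1)$. For $1\le s\le A$, put $\chi_s(z)=\mathbb E z^\xi-z^s=(z-1)\psi_s(z)$, so that
$$\psi_s(z)=-\sum_{0\le i<s}\Pr\{\xi\le i\}z^i+\sum_{s\le i<A}\Pr\{\xi>i\}z^i.$$
For $s<A$ the coefficients change sign once, so $\psi_s$ has a unique positive root $r_s$, which is simple. Since $\psi_s(1)=\mu-s$, the sign of $r_s-1$ is that of $s-\mu$. We write $Z$ for the shift $(Zf)(i)=f(i+1)$.

**Lemma 2.**

1) *$\Gamma(t)\ge\lambda$ and $\Gamma(t+1)\asymp\Gamma(t)$. If $\tau_A<K$, then $\Gamma(t)\asymp\lambda$ for $t\ge\tau_A$. Also $\Pi(t+1)\asymp\Pi(t)$ for $0\le t<\tau_A$.*

2) *For $s<A$ and $\tau_s\le t\le t'\le\tau_{s+1}$,*
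$$\Gamma(t)\asymp r_s^{t-t'}\Gamma(t')+\lambda\sum_{i=0}^{t'-t}r_s^{-i},\qquad \Pi(t')\asymp r_s^{t-t'}\Pi(t).\tag{6}$$

3) *For $s<A$ and $\lambda\le1$,*
$$\sum_{t=\tau_s}^{\tau_{s+1}}\Gamma(t)\asymp1.\tag{7}$$

*Proof.* 1) Sorting gives $u_{q+1}\le w_q\le u_{q+A}$, and (1) gives $w_q\ge\lambda+u_q$. Hence $\Gamma\ge\lambda$. If $w_q=u_{q+A}$, which holds when $q+A>\tau_A$, then (1) also gives $\alpha_0\Gamma(q)\le\lambda$.

Let $\gamma_t=u_{t+1}-u_t$, so that $w_{q+1}-w_q=\mathbb E\gamma_{q+\xi}$. Then $\alpha_0\gamma_q\le\Gamma(q+1)$, whence $\Gamma(q)\lesssim\Gamma(q+1)$. Conversely, if $w_{q+1}\le u_{q+A}$, then $\alpha_A\gamma_{q+A}\le\Gamma(q)$. Otherwise $w_{q+1}=u_{q+1+A}$ and $\Gamma(q+1)\le\lambda/\alpha_0$. In both cases $\Gamma(q+1)\lesssim\Gamma(q)$.

A state $t<\tau_A$ moves into $[t+1,t+A]$ with probability at least $\alpha_A$. State $t+A$ moves into $[t,t+A-1]$ with probability at least $\alpha_0$. This proves the claim on $\Pi$.

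2) Write $\psi_s=(z-r_s)\beta$. The $j$th coefficient of $\beta$ is $-r_s^{-j-1}\sum_{i\le j}\psi_{s,i}r_s^i$, which is positive for $0\le j\le A-2$. Thus $X=(1+Z)\beta(Z)\gamma$ satisfies $X_t\asymp\Gamma(t)$.

Except within $O(1)$ of the ends of zone $s$, (1) and (3) give $\chi_s(Z)u=-\lambda$. Hence $X_{t+1}=r_sX_t-2\lambda$, and iterating gives the first estimate.

The flow balance between states below $t$ and states from $t$ upward reads $\sum_i\psi_{s,i}\pi(t+s-1-i)=0$. Applying $(1+Z)\beta(Z)$ to the reversed sequence $\pi$ therefore gives a geometric sequence with ratio $r_s$. This is the second estimate. Part 1) extends both estimates to the ends of the zone.

3) The sum is at least $c_{s+1}-c_s$. It is at most a constant times $u_{\min(\tau_A+A,K)}-c_1$, which is at most $c_A-c_1+O(\lambda)$ by part 1). ∎

**Corollary 1.** *If $|\tau_A(\lambda)-\tau_A(\lambda')|\ge2A$, then $S(\lambda,\lambda')\ge\lambda e^{-O(\tau_A(\lambda'))}>0$.*

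*Proof.* We have $w_{q+A}-w_q=\mathbb E\Gamma(q+\xi)\ge\lambda$. So in (4) with $s=A$, the $A$ terms nearest to $y$ have first factor at least $\lambda$. Their total probability is $\Pi'(y-A)$ or $\Pi'(y)$, which is at least $e^{-O(y)}$ by part 1) of Lemma 2. ∎

*Proof of the lower bound in Theorem 1.* For large $\lambda$ we have $\tau_A=A$. For small $\lambda$ we have $\tau_A=K$, since otherwise $\Gamma\le\lambda e^{O(K)}$ would contradict (7).

The strategies just to either side of a value $\lambda$ are also optimal at $\lambda$. By Corollary 1, $\tau_A$ therefore jumps by less than $4A$ at a time. Avoiding the finitely many $\lambda$ that support edges, we can choose at least $Q/6A$ values of $\lambda$ whose thresholds $\tau_A$ are pairwise at least $2A$ apart. By Corollary 1 they give distinct vertices of $\mathcal U$. The preimages of these vertices are distinct faces of any exact LP, and $N$ inequalities define at most $2^N$ nonempty faces. ∎

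Next we locate the thresholds. Denote $\eta=1/\lambda$ and $p=\lfloor\mu\rfloor+1$.

**Lemma 3.** *There are a constant $\varepsilon>0$ and an integer $\ell=O(\log Q)$ such that the following hold for large $Q$ and $\eta\ge1$.*

1) *Let $\eta\le\varepsilon Q$. Then $\tau_A\le Q/2$ and $\Gamma\asymp\lambda$ on $[\tau_p,K]$. For $2\le s\le A$, the difference $\tau_s-\tau_{s-1}$ is $\asymp\eta$ if $s-1>\mu$, and $\asymp\sqrt\eta$ if $s-1=\mu$. If $s-1<\mu$, then $\tau_s=\kappa_s\log\eta+O(1)$ for a constant $\kappa_s\ge0$.*

2) *$\tau_s\le\ell$ for all $s<p$.*

3) *Let $\eta\le Q^3$. Then $\Gamma\asymp\lambda$ on $[\tau_p,Q-\ell]$. If $s\ge p$ and $\tau_{s+1}\le Q-\ell$, then $\tau_{s+1}-\tau_s\gtrsim\eta$.*

4) *There is $x^*\in[0,Q]$ such that for all $\eta>Q^3$ we have $\tau_{p+1}>Q-\ell$, $\tau_p\notin(x^*+\ell,Q-\ell]$, and $\Gamma\asymp\lambda$ on $[\tau_p,x^*-\ell]$.*

*Proof.* 1) By (7) and $\Gamma\ge\lambda$ we have $\tau_A\lesssim\eta$, which fixes $\varepsilon$. Then $\Gamma\asymp\lambda$ from $\tau_A$ upward, and (6) carries this down to $\tau_p$. Now (7) gives the lengths of zones $p,\dots,A-1$.

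If $\mu$ is an integer, then $\Gamma(t)\asymp\lambda(1+\tau_p-t)$ in zone $\mu$. That zone therefore has length $\asymp\sqrt\eta$, and $\Gamma(\tau_\mu)\asymp\sqrt\lambda$.

In a zone $s<\mu$, (6) gives $\Gamma(t)\asymp r_s^{t-\tau_s}\Gamma(\tau_s)$, and then (7) gives $\Gamma(\tau_s)\asymp1$. The length of this zone is $\log\Gamma(\tau_{s+1})/\log r_s+O(1)$, where $\Gamma(\tau_{s+1})$ is of order $1$, $\sqrt\lambda$ or $\lambda$.

2) By (6), $\Gamma\lesssim\Gamma(\tau_{p-1})$ in zone $p-1$, so $\Gamma(\tau_{p-1})\gtrsim1/Q$ by (7). But $\Gamma(1)\lesssim1$, and $\Gamma$ decays geometrically on $[1,\tau_{p-1}]$.

3) We have $\Gamma(\tau_A)\lesssim\lambda$ if $\tau_A<K$, and $\Gamma(\tau_A)\lesssim1$ in any case. By (6), $\Gamma(t)\lesssim\lambda+e^{-c(K-t)}$ for $t\ge\tau_p$ and some $c>0$. Hence, for some $\ell_0\asymp\log Q$,
$$\Gamma\lesssim\lambda+Q^{-3}\quad\text{on }[\tau_p,Q-\ell_0].\tag{8}$$
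Together with (7), this proves part 3).

4) By (7) and (8), $\tau_{p+1}>Q-\ell_0$. If $\mu$ is an integer, then also $\tau_p>Q-\ell_0$, since otherwise (6) and (8) would make the sum (7) for zone $\mu$ equal to $O(1/Q)$. In that case, or if $p=1$, take $x^*=0$. Otherwise, if $p=A$, take $x^*=Q$ and use part 1) of Lemma 2.

In the remaining case $r_{p-1}<1<r_p$, and we define $x^*$ by $r_{p-1}^{x^*}=r_p^{x^*-Q}$. We may assume $\tau_p\le Q-\ell_0$. By (7) and (8), some state above $Q-\ell_0$ has $\Gamma\gtrsim1/Q$. Lemma 2 then gives $|\log\Gamma(Q-\ell_0)|=O(\log Q)$. Also $\Gamma(\tau_{p-1})\asymp1$, as in part 1). By (6) and part 2),
$$\Gamma(\tau_p)=r_{p-1}^{\tau_p}e^{O(\log Q)},\qquad \Gamma(t)\asymp\lambda+r_p^{t-Q}e^{O(\log Q)}\quad(\tau_p\le t\le Q-\ell_0).$$
Comparing these at $t=\tau_p$ gives $\tau_p\le x^*+O(\log Q)$. Let $\ell$ be a large multiple of $\log Q$. For $\tau_p\le t\le x^*-\ell$, the last term above is then at most $\Gamma(\tau_p)/Q$. Taking $t=\tau_p$ gives $\Gamma(\tau_p)\asymp\lambda$, and the claim follows for the other $t$. ∎

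We now study one term $S_s$ with $s\ge\max(p,2)$, and write $r=r_{s-1}$. Fix a scale $n\ge2$ and a margin $L=2\lceil C_0\log n\rceil\ge10A$, where $C_0$ is a large constant. An interval $J\ni\tau_s(\lambda)$ of length at most $n$ is a *corridor* for $\lambda$ if

- its $2L$-neighbourhood lies in $[\tau_{s-1},\min(\tau_{s+1},Q)]$, and
- $\Gamma\asymp\lambda$ on the part of this neighbourhood from $\tau_s$ upward, with the constants of Lemma 3.

Suppose that each row and column has a corridor. With $x,y$ as in (4), denote
$$a(i)=w_{x+i-s+1}-c_s,\qquad b(j)=\pi'(y-j),\qquad B=\Pi'(y),$$
$$\Phi(d)=\frac1{\lambda B}\sum_{\min(0,d)\le i<\max(0,d)}|a(i)|\,b(d-i).\tag{9}$$
Then $S_s=\lambda B\,\Phi(y-x)$. Other values of $d$ correspond to sliding the distribution $\pi'$ until its threshold is at $x+d$. Call an integer $d$ *admissible* if $x+d$ lies in the row's corridor and $y-d$ lies in the column's corridor. The admissible values form an interval containing $0$.

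**Lemma 4.** *The following hold for admissible $d$, with constants independent of $C_0$.*

1) *$\Phi(d)\lesssim\varphi(d)$, and $\Phi(d)\asymp\varphi(d)$ for $|d|\ge3A$, where*
$$\varphi(d)=\begin{cases}1+d^2,& r=1,\\ r^d,& r^d>1,\\ 1+|d|,&\text{otherwise.}\end{cases}$$
*In the last case, $\Phi(d)-\Phi(d')\asymp|d-d'|$ whenever $d'$ lies between $0$ and $d$ at distance at least $3A$ from both.*

2) *If $d$ is a row function plus a column function on a rectangle, then $\Phi(d)$ has rank $O(1)$ there.*

3) *If $r=1$, then $\Phi(d)=\kappa d^2+d\,e_1(d)+e_0(d)$, where $\kappa\asymp1$ does not depend on $d$ and $e_0,e_1=O(1)$. In the setting of 2), the matrices $\kappa,e_0(d),e_1(d)$ have rank $O(1)$.*

*Proof.* We work on the larger range of all $d$ within $L$ of an admissible value.

1) The sequence $a$ is nondecreasing, with $a(-1)<0\le a(0)$ and $a(i+A)-a(i)\asymp\Gamma(x+i)$. For $i\ge0$ we have $\Gamma(x+i)\asymp\lambda$, and (6) gives $\Gamma(x-i)\asymp\lambda\sum_{k=0}^ir^{-k}$. Also by (6),
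$$b(j-A+1)+\dots+b(j)\asymp Br^j\quad(j\ge0),\qquad \sum_{j\le0}b(j)\asymp B.$$
The last estimate uses $s\ge p$. Substitution in (9) gives
$$\Phi(\pm m)\lesssim\sum_{k=0}^m(1+m-k)r^{\pm k}\asymp\varphi(\pm m),$$
with a matching lower bound for $m\ge3A$.

In the last case of $\varphi$, the relevant half of $b$ has total mass $O(B)$, and its first $A$ terms have mass $\asymp B$. The relevant half of $|a|$ is monotone and changes by $\asymp\lambda$ every $A$ steps. Subtracting the sums (9) for $d$ and $d'$, term by term in $b$, gives the difference estimate.

2) Split $a=a_++a_-$ according to $i\ge0$ or $i<0$. Split $b=b_++b_-$ according to $j\ge1$ or $j\le0$. With $*$ denoting convolution,
$$\lambda B\,\Phi=a_+*b_+-a_-*b_-.$$
Put $U=Z\psi_{s-1}(Z)$ and $V=\psi_s(Z)$. By (3), $u_{x+j}-c_s=a_-(j)+a_+(j-1)$. So (1) and the flow balance of $\pi'$ become, respectively,
$$(Z-1)(Ua_-+Va_+)=-\lambda,\qquad Ub_++Vb_-=0.$$
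Consequently
$$\lambda B\,(Z-1)^2UV\Phi=\big((Z-1)^2Va_+\big)*(Ub_+)-\big((Z-1)^2Ua_-\big)*(Vb_-)=0.$$
At a given $d$, this calculation uses only indices within $10A$ of the interval between $0$ and $d$, where no other threshold or boundary intervenes.

Thus $\chi_{s-1}(Z)\chi_s(Z)\Phi=0$ on the whole range, including across $d=0$. This is a fixed recurrence of order $2A$ with an invertible companion matrix $R$. Hence $\Phi(d)$ is a fixed coordinate of $R^d(\Phi(-A),\dots,\Phi(A-1))^T$. Each initial value has rank at most $A$ by (9), and $R^d$ factors into a row part and a column part.

3) Suppose $|z|=1$ and $\chi_m(z)=0$. Since $\alpha_0>0$, this forces $z^\xi=1$ almost surely and $z^m=1$. So $z$ has the same multiplicity in $\chi_m$ as $1$ has, namely two for $m=s-1=\mu$ and one for $m=s$. The only common root of $\chi_{s-1}$ and $\chi_s$ is $1$. Hence the recurrence has a triple root at $1$, and its other roots on the unit circle are at most double.

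Decompose $\Phi$ according to the roots. By the Chinese remainder theorem, each component is obtained by applying a fixed polynomial in $Z$ to $\Phi$. Since $\Phi=O(1)$ near $0$, the components on the unit circle have bounded coefficients. Each other component is $O((n+L)^2)$ on the range and decays exponentially from one of its ends. It is therefore $O(1)$ at distance at least $L/2$ from the ends, when $C_0$ is large.

This gives the expansion with $\kappa=O(1)$, and $\Phi(L/2)\gtrsim L^2$ gives $\kappa\gtrsim1$. All coefficients are fixed linear combinations of the initial values, so the rank bounds follow as in 2). ∎

## V. Linear Programming Formulation

It remains to prove $\operatorname{rk}_+S=O(\log Q)$. We begin with an elementary covering argument.

**Lemma 5.** *If a matrix has rank $O(1)$ and its entries are $\asymp$ those of a positive rank-one matrix, then its nonnegative rank is $O(1)$.*

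*Proof.* Rescale so that the entries lie in $[1,C]$. The rows span a space of dimension $k=O(1)$, which we equip with the supremum norm. Take an Auerbach basis $e_1,\dots,e_k$, that is, a basis of unit vectors whose coordinate functionals have norm one. Cover the rows by $O(1)$ balls of radius $1/k$ centred at rows. A row in the ball centred at $v$ is a convex combination of the $2k$ nonnegative vectors $v\pm e_i$. ∎

Denote $G(d)=r^{-d/2}\Phi(d)$. This function need not be even, but it has the same exponential growth rate in both directions. The next lemma shows that this is enough for folding.

**Lemma 6.** *On a rectangle, let each of $m_1,m_2$ be the sum of $L$, a nonnegative row function and a nonnegative column function. Let $d=\pm(m_1+m_2)$ and $d'=\pm(m_1-m_2)$ be admissible, with both signs fixed. Then $G(d)-G(d')$ is nonnegative and has nonnegative rank $O(1)$.*

*Proof.* First let $r\ne1$, and put $\rho=\max(r,1/r)^{1/2}$. Since $|d'|\le|d|-2L$, Lemma 4 gives $G(d')\lesssim n\rho^{-2L}\rho^{|d|}$. For large $C_0$, this is an arbitrarily small constant times the rank-one matrix $\rho^{|d|}$.

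If $r^d>1$, then $G(d)-G(d')\asymp\rho^{|d|}$, and Lemma 5 applies. If $r^d<1$, write $d=d_R+d_C$, where $d_R$ is an integer row function and $d_C$ is an integer column function. Both can be taken with the sign of $d$ and magnitude at least $L-1$. Then
$$G(d)-G(d')=\rho^{|d|}\big(\Phi(d)-\Phi(d_R)\big)+\big(\rho^{|d|}\Phi(d_R)-G(d')\big).$$
The two terms have rank $O(1)$. They are $\asymp\rho^{|d|}|d_C|$ and $\asymp\rho^{|d|}|d_R|$, so Lemma 5 applies to each.

Now let $r=1$. By Lemma 4 the difference is $4\kappa m_1m_2+m_1f_1+m_2f_2+f_0$, where the $f_i$ are bounded and have rank $O(1)$. With $\tilde m_i=m_i-L$, it equals
$$4\kappa\tilde m_1\tilde m_2+(4\kappa L+f_1)\tilde m_1+(4\kappa L+f_2)\tilde m_2+\big(4\kappa L^2+Lf_1+Lf_2+f_0\big).$$
Lemma 5 applies to each of the four coefficients, and $\operatorname{rk}_+\tilde m_i\le2$. ∎

For an origin $o\in\{\frac12,\frac12+2L,\frac12+4L\}$, the *grid of level $k$* is $o+L_k\mathbb Z$, where $L_k=6L\cdot2^k$. Its points divide the line into *cells*. An integer is *safe* if its distance from the level-0 grid is at least $L$. Each integer is unsafe for at most one origin. After splitting into nine rectangles, we may therefore assume that all $x$ and $y$ are safe for one origin.

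Let $y^{(k)}$ be the point of the level-$k$ cell of $x$ to which $y$ is carried by reflections in level-$k$ grid points. It is again a safe integer. Put $d_k=y^{(k)}-x$. Once the parity of the cell of $x$ is fixed, the position of $y^{(k)}$ inside that cell depends only on $y$. So $d_k$ is then a row function plus a column function.

**Lemma 7.** *Suppose that each row and column has a safe threshold and is assigned a level $k(\lambda)\ge0$ whose interval $[\tau_s-L_{k(\lambda)},\tau_s+L_{k(\lambda)}]$ lies in its corridor. Then the matrix*
$$T_s(\lambda,\lambda')=G\big(d_{\min(k(\lambda),k(\lambda'))}\big)$$
*has nonnegative rank $O(\log n)$.*

*Proof.* We have
$$T_s=G(d_0)+\sum_{k\ge0}\mathbf 1\{k(\lambda)>k\}\,\mathbf 1\{k(\lambda')>k\}\,\big(G(d_{k+1})-G(d_k)\big),$$
where the sum has $O(\log n)$ nonzero terms.

For $G(d_0)$, fix the parity of the cell of $x$. Index the terms of (9) by the position of $x+i$ in that cell and by the sign of $d_0$. Each term is then a nonnegative row function times a nonnegative column function. Hence $\operatorname{rk}_+G(d_0)=O(L)$.

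For the $k$th difference, fix the parity of the level-$(k+1)$ cell of $x$, and the halves of this cell that contain $x$ and $y^{(k+1)}$. This gives eight rectangles. If the halves agree, the difference is zero. Otherwise Lemma 6 applies, with $m_1,m_2$ the distances of $x$ and $y^{(k+1)}$ from the midpoint. ∎

**Corollary 2.** *Suppose that one interval $J$ is a corridor for all $\lambda$ in a diagonal block, and that it always contains the $12L$-neighbourhood of $\tau_s$. Then $\operatorname{rk}_+S_s=O(\log n)$ on this block.*

*Proof.* Pass to a rectangle where all thresholds are safe. Assign to $\lambda$ the largest cell containing $\tau_s(\lambda)$ that lies in $J$ together with its two neighbours, and let $k(\lambda)$ be its level. Assigned cells are equal or disjoint. One of level $k$ lies within $4L_k$ of an end of $J$, so there are $O(\log n)$ of them.

The value $y-x$ is admissible, and $S_s$ is obtained from $G(y-x)$ by rescaling rows and columns. By Lemma 7, it suffices to factor $G(y-x)-T_s$. This vanishes when the two assigned cells coincide.

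Group the other pairs by the smaller assigned cell, taking that of $x$ in a tie, and let $k$ be its level. Subdivide according to which threshold lies in this cell, the side on which the other lies, and the parity of the level-$k$ cell of $x$. This gives $O(\log n)$ rectangles. In each, a fixed level-$k$ grid point separates $x$ from $y$.

Let $m_1$ and $m_2$ be the lengths of the parts of the segment from $x$ to $y$ that lie in even and in odd level-$k$ cells. Then $y-x=\pm(m_1+m_2)$ and $d_k=\pm(m_1-m_2)$. The segment extends at least $L$ to each side of the separating point. Splitting it there shows that $m_1,m_2$ have the form required by Lemma 6. ∎

Corollary 2 handles thresholds that move in disjoint intervals. For $\eta\le\varepsilon Q$, however, one threshold passes through states that another has occupied earlier. Treating each doubling of $\eta$ separately would give only $O(\log^2Q)$. The next lemma lets the doublings share their factors.

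**Lemma 8.** *There is a constant $n_0$ such that, for $n_0\le n\le\varepsilon Q$, the diagonal block of $S$ given by $\log^3n\le\eta\le n$ has nonnegative rank $O(\log n)$.*

*Proof.* *Step 1: arcs.* Call threshold $s$ *slow* if $s-1<\mu$, and *fast* otherwise. Call the range $2^i\le\eta<2^{i+1}$ octave $i$. For fast $s$, put $\sigma_s(i)=2^i$ if $s-1>\mu$, and $\sigma_s(i)=2^{i/2}$ if $s-1=\mu$.

Let $\delta>0$ be a small constant. By Lemma 3, in octave $i$ we have $\tau_s\lesssim\sigma_s(i)$, and the interval of radius $\delta\sigma_s(i)$ about $\tau_s$ is a corridor. Here we use $\sigma_s(i)\gtrsim\log^{3/2}n$, which is much larger than $L$ when $n_0$ is large. Assign to octave $i$ the largest level $k$ with $L_k\le\delta\sigma_s(i)$.

Cut each octave into *arcs* wherever a slow threshold changes, or a fast threshold crosses a grid point of its assigned level for any of the three origins. By monotonicity and Lemma 3, there are $O(1)$ arcs per octave. Colour each arc by its position within the octave and by $i\bmod C_1$, where $C_1$ is a large constant.

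By (5), the blocks between different colours have total nonnegative rank $O(\log n)$. We may therefore restrict to one colour. We split further into $O(1)$ rectangles, so that each fast threshold is safe for a fixed origin.

*Step 2: a shared factorization.* Let $i,i'$ be the octaves of the row and the column. For fast $s$, let $x_0,y_0$ be the left ends of the cells containing $x,y$ at their assigned levels. Define
$$\tilde S_s=\frac{\omega_i}{\omega_{i'}}\,\lambda B\,r^{((y-y_0)-(x-x_0))/2}\,T_s,$$
with positive weights $\omega_i$ to be chosen for each $s$. Let $\tilde S$ be the sum over all fast $s$. By Lemma 7, $\operatorname{rk}_+\tilde S=O(\log n)$. If $i=i'$, the row and column lie in the same arc, so $\tilde S=S$. If there is no fast threshold, (5) now finishes the proof, so assume that there is one.

Let $j=\max(i,i')$. If $r>1$, then (6) and Lemma 3 give $B\lesssim\exp(-2c\,2^{i'})$, with $c>0$ independent of $\delta$. Take $\omega_i=\exp(-c\,2^i)$. The power of $r$ and the factor $T_s$ are both $\lesssim\exp(O(\delta)2^j)$. So for small $\delta$ we get $\tilde S_s\lesssim\exp(-c\,2^{j-1})$.

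If $r=1$, take $\omega_i=1$. Then $B\lesssim2^{-i'/2}$, because $\Pi'\asymp B$ throughout a zone of length $\asymp2^{i'/2}$. Also $T_s\lesssim2^{\min(i,i')}$, so $\tilde S_s\lesssim2^{-j/2}$. Altogether,
$$\tilde S\lesssim\begin{cases}\exp(-c\,2^{j-1}),&\mu\notin\mathbb Z,\\ 2^{-j/2},&\mu\in\mathbb Z.\end{cases}\tag{10}$$

*Step 3: the remainder.* Let $\lambda$ lie in an octave $i$ that is not the last of its colour. Put $\lambda^*=2^{-i-C_2}$, where $C_2\le C_1$ is a large constant chosen before $C_1$. We claim that
$$\min\{S(\lambda,\lambda^*),S(\lambda^*,\lambda)\}\gtrsim\begin{cases}\exp(-O(2^i)),&\mu\notin\mathbb Z,\\ 2^{-i/2},&\mu\in\mathbb Z.\end{cases}\tag{11}$$

In the first case $\tau_A\asymp\eta$, so Corollary 1 applies. In the second case, (6) shows that $\Pi$ has constant order in zone $\mu$ and decays geometrically on both sides of it. Hence $\bar q\asymp\sqrt\eta$. Apply (5) with the intermediate value $2^{-i-C_2/2}$ and keep only its last term. For large $C_2$ this gives (11).

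Consider the rectangle formed by the rows of octave $i$ and the columns of all later octaves. On it $j\ge i+C_1$. For large $C_1$, (10) and (11) give $\tilde S\le\frac12S(\lambda,\lambda^*)$. The smaller assigned level of each threshold is constant on this rectangle, so $\tilde S$ has rank $O(1)$ there by Lemma 4. By Lemma 5, $S(\lambda,\lambda^*)-\tilde S$ has nonnegative rank $O(1)$. By (5), so does $S-\tilde S$.

The columns of octave $i$ and the rows of later octaves are treated in the same way, subtracting $\tilde S$ from the term $S(\lambda^*,\lambda')$ of (5). These $O(\log n)$ rectangles partition the pairs with $i\ne i'$. Hence $\operatorname{rk}_+(S-\tilde S)=O(\log n)$. ∎

*Proof of the upper bound in Theorem 1.* By cutting, it suffices to treat three diagonal blocks.

*The range $\eta\le\varepsilon Q$.* Apply Lemma 8 with $n_1=\varepsilon Q$, $n_2=\log^3n_1$, and so on, until a large constant is reached. The numbers $\log n_j$ decrease at least geometrically, so the total cost is $O(\log Q)$. On the remaining range all thresholds are $O(1)$, and confinement applies.

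For the other two ranges take $n=Q$, with $C_0$ large enough that $L\ge\ell$. The thresholds $s<p$ are confined to $[1,\ell]$.

*The range $\varepsilon Q<\eta\le Q^3$.* By Lemma 3 there is a constant $\delta'>0$ such that those of $\tau_p,\dots,\tau_A$ which are at most $Q-\ell$ are pairwise at least $4\delta'Q$ apart. Cut wherever a threshold crosses $20L$, $Q-20L$ or a multiple of $\delta'Q$. By monotonicity there are $O(1)$ cuts.

On each piece, a threshold $s\ge p$ either stays in an interval of length $O(L)$, or stays in an interval $I\subseteq[20L,Q-20L]$ of length at most $\delta'Q$. In the first case confinement applies. In the second, the $12L$-neighbourhood of $I$ is a common corridor, and Corollary 2 applies.

*The range $\eta>Q^3$.* The thresholds $s>p$ are confined to $[Q-\ell,K]$. Cut where $\tau_p$ crosses $20L$, $x^*-20L$ or $Q-\ell$. On the piece where $\tau_p\in[20L,x^*-20L]$, part 4) of Lemma 3 provides a common corridor, and Corollary 2 applies. On every other piece $\tau_p$ stays in an interval of length $O(L)$.

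Thus $\operatorname{rk}_+S=O(\log Q)$, and the system of Section III is an exact LP of that size. ∎

## VI. An Example

Take Bernoulli arrivals with $A=2$ and parameter $\alpha$, as in the numerical study of [1], and put $r=(1-\alpha)/\alpha$. The strategy with $\tau_2=k+2$ keeps the backlog in $\{0,\dots,k\}$, with probabilities proportional to $r^{-q}$. Hence
$$P=2\alpha c_1+\frac{(c_2-c_1)\alpha r^{-k}}{\sum_{q=0}^kr^{-q}},\qquad D=\frac{\sum_{q=0}^kqr^{-q}}{2\alpha\sum_{q=0}^kr^{-q}},\qquad 0\le k\le Q.$$

For $\alpha=1/2$ these points are projectively equivalent to $(k,k^2)$, which has the reflection symmetries used by classical folding. For every other $\alpha$ they are projectively equivalent to $(k,r^k)$. The value $\alpha=0.4$ of [1] gives $(k,1.5^k)$. Up to scaling, the slack at displacement $d$ is then $r^d-1-(r-1)d$, which is exponential on one side and linear on the other. The factor $r^{-d/2}$ equalizes the two growth rates, and the margin $L$ absorbs the remaining factor $|d|$.

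## VII. Conclusion

In this paper we determined the least size of an exact LP for the optimal delay-power tradeoff. For a fixed arrival law as in Section II and a fixed strictly convex power function, this size is $\Theta(\log Q)$. The formulations of [1]–[3] can therefore be compressed exponentially, and no further in order.

The theorem does not bound the time needed to compute the coefficients, or their precision. It also leaves open the best dependence on $A$, and does not cover power functions that are not strictly convex.
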